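\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\prf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill $\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\la}{\bm{\lambda}}

\title{Estimating a monotone probability mass function with flat regions and unknown labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine what knowledge of the flat regions of a monotone probability mass function is worth when the order of the cells is not observed. For $k$ cells and $m\ge3$ flat regions we find the minimax Hellinger risk up to universal constants, for every sample size $n\le k$. A fixed accuracy requires of the order of $k^{1-1/(2m-3)}/(m\wedge\log k)$ observations for the least favourable known regions, and $k^{1-1/(4m-7)}/(m\wedge\log k)$ for unknown regions. We also find the risk for large samples and compare it with that of the monotone rearrangement estimator.
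\end{abstract}

\section{Introduction}
This paper is about the value of knowing the flat regions of a decreasing probability mass function. The question comes from Anevski and Pastukhov \cite{AP}, who built this knowledge into the maximum likelihood estimator. They compared the result with the Grenander and monotone rearrangement estimators of Jankowski and Wellner \cite{JW}.

For positive integers $\bm w=(w_1,\dots,w_m)$ with sum $k$, let $\mathcal F_{\bm w}$ be the set of probability vectors $\bm p\in\mathbb R^k_+$ with
$$
p_1=\dots=p_{w_1}\ge p_{w_1+1}=\dots=p_{w_1+w_2}\ge\dots\ge p_{k-w_m+1}=\dots=p_k ,
$$
and let $H^2(\bm p,\bm p')=\frac12\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$. At a fixed $\bm p$ with $m$ distinct positive values, the limit of $8n\,\E H^2$ is $m-1$ for the estimator of \cite{AP}. It is $\sum_j\sum_{q\le w_j}q^{-1}-1$ for the Grenander estimator and $k-1$ for the rearrangement estimator. The gain from knowing $\bm w$ is thus logarithmic. It is at most polylogarithmic in the minimax sense as well \cite{BB}, and in the corresponding regression problem it is an iterated logarithm \cite{GHZ}.

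The first two estimators need to be told which cell is the most probable one, which comes second, and so on. The rearrangement estimator does not. In species sampling and similar problems this order is not available, cf.\ \cite{OSVZ,AGZ}. We show that knowledge of the flat regions is then worth a power of $k$, and we find the power.

Suppose that $X_1,\dots,X_n$ are i.i.d.\ with $\Pb(X_1=\chi(i))=p_i$, where $\bm p$ is decreasing and $\chi$ is an unknown permutation of $\{1,\dots,k\}$. The minimax risks with known and with unknown flat regions are
$$
R^*=\max_{\bm w}\,\inf_{\hat{\bm p}}\sup_{\bm p\in\mathcal F_{\bm w},\,\chi}\E H^2(\hat{\bm p},\bm p),\qquad
R=\inf_{\hat{\bm p}}\,\max_{\bm w}\sup_{\bm p\in\mathcal F_{\bm w},\,\chi}\E H^2(\hat{\bm p},\bm p),
$$
where $\bm w$ has $m$ components with sum $k$. Throughout, $c$ and $C$ are positive universal constants, which may change from line to line, and $\asymp$ means equality up to such constants. Put $n_*=n\wedge k$ and
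$$
\Phi(d)=\min\Big\{1,\ \frac{k}{n\,(m\wedge\log k)}\Big(\frac{\sqrt{n_*}}{k}\Big)^{1/d}\Big\}.
$$
Our main result, proved in Theorems \ref{upper} and \ref{lower}, is
\begin{equation}\label{main}
\begin{array}{llll}
\text{(i)}& n\le k,\ \ 3\le m\le k: & R^*\asymp\Phi(m-1), & R\asymp\Phi(2m-3),\\[3pt]
\text{(ii)}& n\ge1000k\log k,\ \ 5\le m\le k^{1/3}: & R^*\asymp\Phi(m-2), & R\asymp\Phi(2m-5).
\end{array}
\end{equation}
With three flat regions, for example, a fixed accuracy takes $k^{2/3}$ observations if the regions are known and $k^{4/5}$ if they are not.

Without flat regions, a distribution can be estimated up to permutation from of the order of $k/\log k$ observations. This was discovered by Valiant and Valiant \cite{VV}, and the minimax $l_1$ risk was studied by Han, Jiao and Weissman \cite{HJW}. It corresponds to $m\ge\log k$ in (\ref{main}). Tests of a given distribution up to permutation, with ties allowed, are constructed in \cite{Gao}. The other close results concern finite mixtures with a bounded parameter set. For Gaussian mixtures with $m$ components the rate is $n^{-1/(4m-2)}$ when the weights are unknown \cite{HK,WY} and $n^{-1/(2m)}$ when they are equal \cite{HMLM}. As far as we know, the dependence on $m$ has not been found before in the present problem, for known or for unknown $\bm w$.

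The exponents in (\ref{main}) differ from those suggested by counting parameters, as one does for mixtures. With $\bm w$ known there are $m-1$ parameters, which are determined by the power sums of $\bm p$ of orders $2,\dots,m$. One would therefore expect to need $k^{1-1/m}$ observations, enough to see $m$-fold repetitions. For $m\ge4$ this is too few. The least favourable distributions use one flat region only to produce repetitions of every order, and these hide the repetitions from the other regions.

The rates are attained by a minimum distance estimator, in the spirit of \cite{DK}. For a vector $\bm N$ of counts and a vector $\la$ of Poisson means let
$$
S_y(\bm N)=\#\{i:N_i\ge y\},\qquad s_y(\la)=\sum_i\Pb(\Poi(\lambda_i)\ge y),
$$
$$
D_0(\la,\bm N)=\max_{1\le j\le9}\ \sup_{y\ge j}\frac{|S_y(\bm N)-s_y(\la)|}{\sqrt{1+s_j(\la)}} .
$$
Put $B=4\sqrt{\log k}$, and let a superscript $\circ$ denote deletion of the entries larger than $9B^2$. Let $\mathcal F=\mathcal F_{\bm w}$ if $\bm w$ is known, and $\mathcal F=\bigcup_{\bm w}\mathcal F_{\bm w}$ otherwise. The algorithm has three steps.
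\begin{enumerate}
\item Draw $n'\sim\Poi(n/2)$. If $n'>n$, return any element of $\mathcal F$. Otherwise let $\bm N$ be the cell counts of $X_1,\dots,X_{n'}$, with ordered values $N_{(1)}\ge\dots\ge N_{(k)}$.
\item For $\la\in(n/2)\mathcal F$ put $D(\la)=\max\{D_0(\la,\bm N),D_0(\la^\circ,\bm N^\circ)\}$ if $\la$ has no entry in $(4B^2,16B^2]$. Put $D(\la)=D_0(\la,\bm N)$ otherwise.
\item Among the $\la\in(n/2)\mathcal F$ with $\max_i|\sqrt{\lambda_i}-\sqrt{N_{(i)}}|\le B/2$, choose $\hat\la$ with $D(\hat\la)$ within $1$ of the infimum. If there is no such $\la$, let $\hat\la$ minimise this maximum. Return $\tilde{\bm p}_n=2\hat\la/n$.
\end{enumerate}

Section \ref{sec2} treats this estimator. Its central step is Lemma \ref{stab}, a stability inequality for Poisson mixtures with few sign changes, from which Theorem \ref{upper} follows. In Section \ref{sec3}, Lemmas \ref{group} and \ref{mask} provide the least favourable distributions, and Theorem \ref{lower} gives the matching lower bound. Section \ref{sec4} compares the sample sizes that the different estimators need.

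\section{Proof of the risk bound for the estimator}\label{sec2}
The five lemmas of this section are deterministic. They concern decreasing nonnegative vectors $\la,\la'$ of a common length at most $k$, with $\max_i|\sqrt{\lambda_i}-\sqrt{\lambda'_i}|\le B$. Put
$$
W^2=\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda'_i}\big)^2,\qquad
G(x)=\sum_i\big(1\{x<\lambda_i\}-1\{x<\lambda_i'\}\big),\quad x\ge0 .
$$
Since both vectors are ordered, the terms of $G$ never cancel. Thus $|G|$ is the sum of the indicators of the intervals $I_i=[\lambda_i\wedge\lambda_i',\lambda_i\vee\lambda_i')$. Call $x$ a \emph{sign change} if $G(x)\ne0$ and the last nonzero value of $G$ before $x$ has the opposite sign. Let $x_1<\dots<x_q$ be the sign changes. Each of them is the left endpoint of a nonempty $I_i$, and none is the smallest such endpoint.

Let $\pi_y(x)=e^{-x}x^y/y!$. Since $\pi_y$ is the derivative of $x\mapsto\Pb(\Poi(x)>y)$,
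\begin{equation}\label{Gpi}
\int_0^\infty G\pi_y\,dx=s_{y+1}(\la)-s_{y+1}(\la').
\end{equation}
We have to bound $W$ in terms of these integrals. For $f=\sum_{y\ge0} c_y\pi_y$ write $\|f\|_*=\sum_y|c_y|$. For $b=0,1,\dots$ let
$$
t_b=\sqrt2\,b,\qquad K_b(x)=\pi_{b^2}(x/2)/\pi_{b^2}(b^2),
$$
and let $\mathcal B$ be the set of $b$ such that $G(t^2)\ne0$ for some $t\in[t_b,t_{b+1})$.

\begin{lem}\label{kernel}
We have $K_b(t^2)\ge e^{-2}$ for $t\in[t_b,t_{b+1}]$. For complex $\zeta$ and integers $j\ge0$,
\begin{align}
|K_b(\zeta^2)|&\le\exp\{(\mathrm{Im}\,\zeta)^2-(|\zeta|-t_b)^2/2\},\label{K1}\\
\|K_b(x)(x-t_b^2)^j\|_*&\le C(b+1)\{C_1\sqrt j\,(t_b+\sqrt j)\}^j,\label{K2}
\end{align}
where $C_1$ is a universal constant.
\end{lem}
\prf For $b\ge1$ and $t>0$, $\log K_b(t^2)=t_b^2\log(t/t_b)-(t^2-t_b^2)/2$. This is at most $-(t-t_b)^2/2$, and it is at least $-(t-t_b)^2$ if $t\ge t_b$. The same bounds hold for $b=0$. As $|K_b(\zeta^2)|=K_b(|\zeta|^2)e^{(\mathrm{Im}\,\zeta)^2}$, the first two claims follow.

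Let $a=b^2$. For complex $s$ with $|s|\le1/8$,
$$
\pi_a(x/2)e^{sx}=2^{-a}\sum_{i\ge0}\binom{a+i}{a}\Big(\frac12+s\Big)^i\pi_{a+i}(x),
$$
and this function has norm $2(2-|1+2s|)^{-a-1}$. Using $|1+2s|\le1+2\,\mathrm{Re}\,s+2|s|^2$ and $1/\pi_a(a)\le C(b+1)$, we get
$$
\|K_b(x)e^{s(x-2a)}\|_*\le C(b+1)e^{8a|s|^2}.
$$
For $j=0$ take $s=0$. For $j\ge1$, (\ref{K2}) is Cauchy's estimate for the $j$-th derivative at $s=0$, on the circle $|s|=\sqrt j/(8t_b+8\sqrt j)$. \eop

\begin{lem}\label{test}
For every $h>0$ there is an odd entire function $\psi$ with
\begin{equation}\label{psi}
|\psi(\zeta)|\le Ce^{|\mathrm{Im}\,\zeta|/h}\min\big\{B,\ |\zeta|,\ h+\min_\pm|\zeta\pm\sqrt{x_1}|\big\},
\end{equation}
the last entry being omitted if $q=0$, such that the entire function $u$ defined by $u(\zeta^2)=\psi(\zeta)/(2\zeta)$ satisfies
\begin{equation}\label{dual}
W^2\le Ckh^2+C\sum_{b\in\mathcal B}\Big|\int_0^\infty GuK_b^\alpha\,dx\Big|,\qquad\alpha=1,2.
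\end{equation}
\end{lem}
\prf For $t\ge0$ let $|\sigma(t)|$ be the smaller of $B$ and the distance from $t$ to $\{0,\sqrt{x_1},\dots,\sqrt{x_q}\}$. On each of the intervals cut out by these points, give $\sigma$ the sign taken there by the nonzero values of $G(t^2)$. Extend $\sigma$ to an odd function, which is then $1$-Lipschitz. None of the points lies strictly between $\sqrt{\lambda_i}$ and $\sqrt{\lambda_i'}$, so
$$
\int_0^\infty G(t^2)\sigma(t)\,dt=\sum_i\Big|\int_{\sqrt{\lambda_i}}^{\sqrt{\lambda_i'}}|\sigma|\,dt\Big|\ge W^2/4 .
$$
Let $\kappa$ be the probability density proportional to $(\sin(t/4)/t)^4$, whose Fourier transform vanishes outside $[-1,1]$. Let $\psi$ be the convolution of $\sigma$ with $h^{-1}\kappa(\cdot/h)$. It is odd and entire of exponential type at most $1/h$. On the real line $|\psi|\le B$, $|\psi'|\le1$ and $|\psi-\sigma|\le Ch$. A function of this type that is bounded by $1$ on the real line is bounded by $e^{|\mathrm{Im}\,\zeta|/h}$ everywhere \cite[Theorem 6.2.4]{Boas}. Applied to $\psi/B$ and $\psi'$, this gives (\ref{psi}).

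By Lemma \ref{kernel}, the function $\sum_{b\in\mathcal B}K_b^\alpha(t^2)$ lies between $e^{-4}$ and $C$ wherever $G(t^2)\ne0$. Also $\int_0^\infty|G(t^2)|\,dt\le\sqrt k\,W$. Therefore
$$
cW^2\le Ch\sqrt k\,W+\sum_{b\in\mathcal B}\int_0^\infty G(t^2)\psi(t)K_b^\alpha(t^2)\,dt,
$$
and (\ref{dual}) follows on substituting $x=t^2$. \eop

The next bound makes no use of flat regions. It will serve for large $m$.

\begin{lem}\label{crude}
For every $h>0$, $\ W^2\le Ckh^2+Ce^{C/h^2}B\,|\mathcal B|\sup_y|\int G\pi_y|$.
\end{lem}
\prf Fix $b$ and write $u(x)=\sum_ju_j(x-t_b^2)^j$. For $j\ge1$ consider the circle with centre $t_b^2$ and radius $\varrho_j=2C_1\sqrt j(t_b+\sqrt j)$. Its points can be written as $\zeta^2$ with $\mathrm{Re}\,\zeta\ge0$, and then $|\zeta-t_b|\le\min\{\varrho_j/t_b,\sqrt{\varrho_j}\}\le C\sqrt j$. Hence $b+1\le|\zeta|+C\sqrt j$ and $|\mathrm{Im}\,\zeta|\le C\sqrt j$. By (\ref{psi}) and Cauchy's estimate,
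$$
(b+1)|u_j|\le C(B+\sqrt j)e^{C\sqrt j/h}\varrho_j^{-j}.
$$
Also $(b+1)|u_0|\le CB$. Now (\ref{K2}) gives $\|uK_b\|_*\le C\sum_j2^{-j}(B+\sqrt j)e^{C\sqrt j/h}\le CBe^{C/h^2}$. It remains to use (\ref{dual}) with $\alpha=1$. \eop

Let $d\ge2$ be an integer and let $0\le\ell\le1$. We call the pair $\la,\la'$ \emph{$(d,\ell)$-regular} if the following conditions hold.
\begin{enumerate}
\item[(a)] The vector $\la$ has at most $2d$ distinct entries, and $q\le\min\{2d-2,d+3\}$.
\item[(b)] Either fewer than $d$ sign changes are smaller than $\ell$, or exactly $d$ are and $G$ is constant on $[x_d,\ell)$.
\item[(c)] If $\ell<1$, then no sign change exceeds $\ell$.
\end{enumerate}
For such a pair put $z_l=x_l$, except that $z_d=\max\{x_d,\ell/10\}$ if $q\ge d$. Then $z_l\ge\ell/10$ for all $l\ge d$. Let $P_j(x)=\prod_{l\le j}(x-z_l)$.

\begin{lem}\label{nodes}
For a $(d,\ell)$-regular pair and every $b$, $\ \int|GK_bP_q|\le2\,|\int GK_bP_q|$.
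\end{lem}
\prf If no point was moved, $GP_q$ has constant sign. Otherwise it has one sign outside $[x_d,z_d)$, and on $[x_d,\ell)$ we have
$$
|GK_bP_q|(x)=\phi(x)e^{-x/2}|x-z_d|\prod_{l>d}(1-x/z_l)
$$
with $\phi$ increasing. The product lies between $(1-x/\ell)^3$ and $1$. So the integral over $[x_d,z_d)$ is at most $\phi(z_d)\ell^2/200$. The integral over $[z_d,\ell)$ is at least $\phi(z_d)e^{-1/2}(0.9)^5\ell^2/20$, which is at least three times as large. \eop

We now interpolate at the points $z_l$. Interpolation was used to compare finite mixtures in \cite{WY}. Here we apply it to the Cauchy kernel, which lets us treat points on all scales at once.

\begin{lem}\label{stab}
Suppose that the pair is $(d,\ell)$-regular and that
\begin{equation}\label{noise}
\Big|\int G\pi_y\Big|\le\Delta\big(1+\sqrt{n_*\ell^{\,y\wedge8}}\big),\qquad y\ge0 .
\end{equation}
Then, for every $0<\eta\le1$,
$$
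W^2\le \frac{Ck\eta}{d}+C^d\Delta\big\{\sqrt{n_*}\,\eta^{1-d}(1+B^2\eta^{1/4})+\eta^{2-2d}\big\}.
$$
\end{lem}
\prf We use (\ref{dual}) with $\alpha=2$ and $h=\sqrt{\eta/d}$. Put $r=dh=\sqrt{d\eta}$ and $\zeta=t+ir$ for $t\in\mathbb R$. Fixed powers of $d$ are absorbed in $C^d$.

First, we bound the moments $\mu_{b,j}=\int GK_bP_j$, $0\le j\le q$. Let $\nu_j=(j-d+1)_+$. By (a), $\nu_j\le4$ and $2\nu_j\le j$. We claim that, with $\Delta_j=\Delta(1+\sqrt{n_*}\,\ell^{\nu_j})$,
\begin{equation}\label{mom}
|\mu_{b,j}|\le C^d(b+1)\Delta_j\prod_{l\le j}\big\{|z_l-t_b^2|+\sqrt d\,(t_b+\sqrt d)\big\}.
\end{equation}
Expanding $P_j$ in powers of $x-t_b^2$ and using (\ref{K2}), we see that $\|K_bP_j\|_*$ is at most the right side without $\Delta_j$. This proves the claim if $\ell=1$.

If $\ell<1$, then all $z_l\le\ell$, so $P_{2\nu_j}=\sum_{i\le2\nu_j}c_ix^i$ with $|c_i|\le C\ell^{2\nu_j-i}$. The function $K_bx^iP_j/P_{2\nu_j}$ satisfies the same norm bound, because each factor in (\ref{mom}) is at least $1$ and at most doubles when $z_l$ is replaced by $0$. This function vanishes to order at least $i$ at zero, so its expansion involves only $\pi_y$ with $y\ge i$. Since $\ell^{2\nu_j-i}\ell^{i/2}\le\ell^{\nu_j}$, the claim follows from (\ref{noise}).

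Second, we use Cauchy's formula on the parabola traced by $\omega=\zeta^2$. It encloses $[0,\infty)$, and $uK_b$ decays rapidly inside it. Thus, with a sign given by the orientation,
$$
u(x)K_b(x)=\pm\frac1{2\pi i}\int_{\mathbb R}\frac{\psi(\zeta)K_b(\omega)}{\omega-x}\,dt,\qquad x\ge0 .
$$
Insert the identity
$$
\frac1{\omega-x}=\sum_{j=0}^{q-1}\frac{P_j(x)}{P_j(\omega)(\omega-z_{j+1})}+\frac{P_q(x)}{P_q(\omega)(\omega-x)}
$$
and integrate against $GK_b$. For $x\ge0$ we have $|\omega-x|\ge|\zeta|\min_\pm|\zeta\pm\sqrt x|\ge r|\zeta|$. Lemma \ref{nodes} takes care of the last term, and we obtain
\begin{equation}\label{cauchy}
\Big|\int GuK_b^2\Big|\le\sum_{j=0}^q\int_{\mathbb R}\frac{|\psi(\zeta)K_b(\omega)|}{r|\zeta|}\,\frac{|\mu_{b,j}|}{|P_j(\omega)|}\,dt .
\end{equation}
Put
$$
\tau=|\zeta|-t_b,\qquad \delta_l=\min_\pm|\zeta\pm\sqrt{z_l}|,\qquad
\gamma_l=1+\frac{\sqrt d\,(|\zeta|+\sqrt d)}{|\omega-z_l|}.
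$$
We have $|\omega-t_b^2|\le2r|\zeta|+|\tau|(2|\zeta|+|\tau|)$ and $r\le\sqrt d$. Hence the $l$-th factor in (\ref{mom}), divided by $|\omega-z_l|$, is at most $3(1+|\tau|/\sqrt d)^2\gamma_l$. Moreover $b+1\le(1+|\zeta|)(1+|\tau|)$ and
$$
(1+|\tau|)(1+|\tau|/\sqrt d)^{4d}e^{-\tau^2/4}\le C^d .
$$
Together with (\ref{K1}), (\ref{mom}) and (\ref{cauchy}) this gives
\begin{equation}\label{sumI}
\sum_{b\in\mathcal B}\Big|\int GuK_b^2\Big|\le C^d\sum_{j=0}^q\Delta_j\int_{\mathbb R}F_j\,dt,\qquad
F_j=\frac{|\psi(\zeta)|(1+|\zeta|)}{r|\zeta|}\,\gamma_1\cdots\gamma_j\,V,
\end{equation}
where $V(t)=\sum_{b\in\mathcal B}e^{-(|\zeta|-t_b)^2/4}$. Here $V\le C$. By (a), $|\mathcal B|\le CdB$, so $\int V\,dt\le C^dB$. Since $z_1=x_1$ and $h\le r\le\delta_1$, (\ref{psi}) gives $|\psi(\zeta)|\le C^d\min\{B,|\zeta|,\delta_1\}$.

Third, consider $|t|>\sqrt d$. There $\gamma_l\le1+2\sqrt d/\delta_l\le3\eta^{-1/2}$, and hence $|\psi|\gamma_1\le C^dB$. For $j\le1$ the integral of $F_j$ over this range is thus at most $C^dB^2\eta^{-1/2}$. For $j\ge2$ we use $\int\delta_2^{-2}dt\le2\pi/r$ and the Cauchy--Schwarz inequality, which give $\int_{|t|>\sqrt d}V\gamma_2\,dt\le C^dB\eta^{-1/4}$. The integral of $F_j$ is then at most $C^dB^2\eta^{1/4-j/2}$. As $j\le2d-2$ and $d\ge2$, this range contributes at most $C^d\Delta\sqrt{n_*}B^2\eta^{5/4-d}$ to (\ref{sumI}).

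Finally, consider $|t|\le\sqrt d$. The integral of $F_0$ is at most $C^d/r\le C^d\eta^{1-d}$. In this range $\gamma_l\le5d/(r|\zeta|)$ and $|\psi|\gamma_1\le C^d/|\zeta|$. For $j\ge1$ it follows that
\begin{equation}\label{inner}
F_j\le\frac{C^d}{|\zeta|}\,\frac{d}{r|\zeta|}\,\gamma_2\cdots\gamma_j\le\frac{C^d}{|\zeta|}\Big(\frac d{r|\zeta|}\Big)^j .
\end{equation}
For $\varrho\ge r$ the integral of the last expression over $|\zeta|\ge\varrho$ is at most $C^d\eta^{-j}(r/\varrho)^j$. With $\varrho=r$ we see that the terms $j\le d-1$ contribute at most $C^d\Delta\sqrt{n_*}\,\eta^{1-d}$.

For $j\ge d$ take $\varrho^2=\max\{r^2,\ell/20\}$. Since $j\ge2\nu_j$, the part $|\zeta|\ge\varrho$ gives at most
$$
C^d\eta^{-j}(r/\varrho)^{2\nu_j}=C^d\eta^{1-d}(d/\varrho^2)^{\nu_j}.
$$
If the part $|\zeta|<\varrho$ is not empty, then $\varrho^2=\ell/20$. On this part $|\omega-z_l|\ge\varrho^2$ for $l\ge d$, and so $\gamma_l\le4d/\varrho^2$. Using this for the last $\nu_j$ factors in (\ref{inner}) we get the same bound again. Now $d/\varrho^2\le1/\eta$ and $d\ell/\varrho^2\le20d$, so
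$$
\Delta_j\eta^{1-d}(d/\varrho^2)^{\nu_j}\le\Delta\big\{\eta^{-j}+(20d)^4\sqrt{n_*}\,\eta^{1-d}\big\}.
$$
Since $\eta^{-j}\le\eta^{2-2d}$, the proof is complete. \eop

\begin{theorem}\label{upper}
In each of the four cases in (\ref{main}), with $d$ the argument of $\Phi$ given there,
$$
\sup_{\bm p\in\mathcal F,\,\chi}\E H^2(\tilde{\bm p}_n,\bm p)\le C\,\Phi(d).
$$
\end{theorem}
\prf In all cases $m/2\le d\le2m$ and $d\ge2$. We may assume that $\Phi(d)<1$. We may also take $\chi$ to be the identity, since the estimator ignores the labels. As $\Pb(n'>n)\le2/n\le C\Phi(d)$, it is enough to consider independent counts $N_i\sim\Poi(\lambda_i)$ with $\la=n\bm p/2$. Take $\la'=\hat\la$, so that $H^2=W^2/n$.

Let $Z=\max_i|\sqrt{N_i}-\sqrt{\lambda_i}|$. The Chernoff bound gives $\Pb(Z\ge t)\le2ke^{-t^2}$. Sorting is a contraction in the maximum norm, so $W^2\le4kZ^2$ when $Z>B/2$. This event contributes at most $C$ to $\E W^2$. From now on assume $Z\le B/2$. Then $\la$ is one of the candidates in step 3. Hence $\max_i|\sqrt{\lambda_i}-\sqrt{\lambda_i'}|\le B$, and both $D(\la)$ and $D(\la')$ are at most $\varepsilon=D(\la)+1$.

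First, we verify (\ref{noise}). By symmetrisation and Doob's inequality, applied conditionally on the counts,
$$
\E\sup_{y\ge j}|S_y(\bm N)-s_y(\la)|^2\le16s_j(\la).
$$
The same holds for any fixed subset of the cells. If $\la$ has no entry in $(4B^2,16B^2]$ and $Z\le B/2$, then $\bm N^\circ$ consists exactly of the counts of the cells in $\la^\circ$. Therefore $\E[\varepsilon^2;Z\le B/2]\le C$.

The numbers $a=\sqrt{1+s_j(\la)}$ and $a'=\sqrt{1+s_j(\la')}$ satisfy $|a^2-a'^2|\le\varepsilon(a+a')$, so $|a-a'|\le\varepsilon$. Consequently, for $j\le9$,
\begin{equation}\label{ss}
\sup_{y\ge j}|s_y(\la)-s_y(\la')|\le3\varepsilon^2\big(1+\sqrt{s_j(\la)\wedge s_j(\la')}\big).
\end{equation}
Let $\ell=\min\{1,\lambda_1,\lambda_1'\}$. We always have $s_j\le n_*$. A vector with all entries at most $\ell<1$ has $s_j\le\sum_i\lambda_i^j\le n_*\ell^{j-1}$. By (\ref{Gpi}), condition (\ref{noise}) holds with $\Delta=3\varepsilon^2$.

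Second, we verify regularity in case (i). Condition (c) holds since one of the two vectors has no entry above $\ell$ when $\ell<1$.
\begin{itemize}
\item If $\bm w$ is known, there are at most $m$ distinct intervals $I_i$, and at most $m-1$ of them start below $\ell$. So $q\le m-1=d$, and at most $d-1$ sign changes are smaller than $\ell$.
\item If $\bm w$ is unknown, the two vectors together have at most $2m$ distinct entries, so $q\le2m-2=d+1\le 2d-2$. At most $d+1$ of these entries are smaller than $\ell$. So at most $d$ sign changes are smaller than $\ell$. If there are exactly $d$, then $x_d$ is the largest entry below $\ell$, and $G$ is constant on $[x_d,\ell)$.
\end{itemize}

Third, we turn to case (ii), where $\lambda_1,\lambda'_1\ge n/(2k)>25B^2$ and $\ell=1$. Suppose that both vectors are at least $1$ on the second region (known $\bm w$), or that each has at most $m-2$ distinct entries below $1$ (unknown $\bm w$). The counting above then gives (b) for $d=m-2$ and for $d=2m-5$, respectively. Condition (a) holds because $m\ge5$.

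Otherwise one of the vectors is constant on $\{1,\dots,i_0\}$ and smaller than $1$ afterwards, with $i_0=w_1$ if $\bm w$ is known. Both vectors then exceed $16B^2$ up to $i_0$ and are at most $4B^2$ afterwards. Split the pair at $i_0$. The second part is the pair $\la^\circ,\la'^\circ$. It satisfies (\ref{ss}) by the definition of $D$, and each of its vectors has at most $m-1$ regions. The two preceding steps, with $m-1$ in place of $m$ and with its own $\ell$, show that it is $(d,\ell)$-regular and satisfies (\ref{noise}). The first part has at most one sign change, so it is $(d,1)$-regular. By subtraction it satisfies (\ref{noise}) with $2\Delta$. Since $W^2$ is additive over the two parts, the conclusion of Lemma \ref{stab} holds in every case.

Finally, put $\eta_0=(\sqrt{n_*}/k)^{1/d}\le k^{-1/(2d)}$ and $\eta=A\eta_0$, where $A\ge1$ will be a universal constant. From $\Phi(d)<1$ and $\eta_0\le 1$ we get $k\eta_0\le mn_*$, that is, $\eta_0^{1-2d}\le mk$. Hence
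$$
\sqrt{n_*}\,\eta^{1-d}=A^{-d}k\eta,\qquad B^2\eta^{1/4}\le CA^{1/4}d,\qquad\eta^{2-2d}\le A^{1-2d}mk\eta .
$$
We can therefore fix $A$ so large that, whenever $\eta\le1$, Lemma \ref{stab} gives $W^2\le C\Delta k\eta_0/d$.

If $\eta>1$ we use Lemma \ref{crude}. The numbers $\lfloor\sqrt{\lambda_i}\rfloor$ take at most $\min\{m,Cn^{1/3}\}\le Ck^{1/3}$ distinct values, so $|\mathcal B|\le CBk^{1/3}$. With $h^2$ a large multiple of $1/\log k$ we get
$$
W^2\le Ck/\log k+C\Delta k^{11/12}\log k\le C\Delta k\eta_0/\log k,
$$
because $\eta_0>1/A$. In both cases $W^2\le C\Delta n\Phi(d)$, and we take expectations. \eop

\section{Proof of the lower bound}\label{sec3}
Two ideas in this section come from distribution testing. One is to match power sums \cite{RRSS,PV}, and the other is to hide light cells behind heavy ones \cite{BFRSW,PV}. We need versions of both that waste no flat region and no power of $m$.

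\begin{lem}\label{group}
For every $d\ge2$ there are $g\le C^d$ and decreasing vectors $\bm v,\bm v'$ of length $g$, whose entries are perfect squares in $[0,4d^2]$, such that
$$
\sum_iv_i^j=\sum_iv_i'^j\quad(1\le j\le d-1),\qquad\sum_iv_i\le Cg .
$$
No value occurs in both vectors, and they take $\lceil(d+1)/2\rceil$ and $\lfloor(d+1)/2\rfloor$ distinct values.
\end{lem}
\prf Let $L=d-2$ and $T=\{1,3\}\cup\{0,2,\dots,2L\}$, a set of $d+1$ points. The numbers $c_t=\prod_{s\in T\setminus\{t\}}(t^2-s^2)^{-1}$ are the coefficients of a divided difference of order $d$. So they alternate in sign, and $\sum_tc_tt^{2j}=0$ for $0\le j\le d-1$. Put
$$
\Pi=\prod_{l=1}^L\Big(1-\frac1{4l^2}\Big)=\frac{2L+1}{16^L}\binom{2L}{L}^2\ge\frac2\pi .
$$
Direct computation gives, for $1\le j\le L$,
$$
\Big|\frac{c_1}{c_0}\Big|=\frac9{8\Pi},\qquad
\Big|\frac{c_3}{c_0}\Big|=\frac{3|2L-1|}{8\Pi(2L+3)},\qquad
\Big|\frac{c_{2j}}{c_0}\Big|=\frac{18\binom{2L}{L+j}\big/\binom{2L}{L}}{|(4j^2-1)(4j^2-9)|}.
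$$
In particular $\sum_t(1+t^2)|c_t/c_0|\le C$. The ratios become integers when multiplied by $g_0=8\binom{2L}L^2\mathrm{lcm}(1,\dots,2L+3)^4$, and $g_0\le C^d$ by Chebyshev's bound for the least common multiple. Put $g_0|c_t/c_0|$ copies of $t^2$ in $\bm v$ if $c_t>0$, and in $\bm v'$ if $c_t<0$. The two lengths agree and lie between $g_0$ and $Cg_0$, and the claims follow. \eop

The \emph{profile} of a vector of counts is the multiset of its entries. The next proof expands a permutation mixture around a product measure, cf.\ \cite{HNW}, and then applies the Schwarz lemma.

\begin{lem}\label{mask}
Let $\bm v,\bm v'$ be as in Lemma \ref{group}. Let $\Lambda=16d$ and $0\le\beta\le4/d$, and let $M\ge g^3e^{4\Lambda}$ be an integer. Consider independent Poisson counts, $M$ of them with mean $\Lambda$ and $g$ with means $\beta\bm v$. If $\bm v$ is replaced by $\bm v'$, the law of the profile changes by at most $(C\beta d)^d/\sqrt M$ in total variation.
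\end{lem}
\prf Let $Q$ be the law of $M+g$ independent $\Poi(\Lambda)$ counts. For complex $x$ put $\xi_x(y)=\pi_y(x)/\pi_y(\Lambda)-1$. Under $\Poi(\Lambda)$ this has mean zero, and for $|x|\le\Lambda$
$$
\E|\xi_x|^2=e^{|x-\Lambda|^2/\Lambda}-1\le e^{4\Lambda}.
$$
Let $\iota$ be a uniformly random injection from $\{1,\dots,g\}$ to $\{1,\dots,M+g\}$. For $\bm x\in\mathbb C^g$ put
$$
f_{\bm x}(\bm N)=\E_\iota\prod_{i=1}^g\big(1+\xi_{x_i}(N_{\iota(i)})\big)=\sum_{S\subset\{1,\dots,g\}}\E_\iota\prod_{i\in S}\xi_{x_i}(N_{\iota(i)}).
$$
For $\bm x=\beta\bm v$ this is the $Q$-density of the counts listed in random order. For fixed $S$, products with different images $\iota(S)$ are orthogonal in $L_2(Q)$. So if $\max_i|x_i|\le\Lambda$, the term indexed by $S$ has squared norm at most $e^{4\Lambda|S|}/\binom{M+g}{|S|}\le(e^{4\Lambda}g/M)^{|S|}$. Hence
$$
\|f_{\bm x}-1\|_{L_2(Q)}\le\big(1+e^{2\Lambda}\sqrt{g/M}\big)^g-1\le2g^{3/2}e^{2\Lambda}/\sqrt M\le C^d/\sqrt M .
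$$
For fixed $\bm N$, the function $\bm x\mapsto f_{\bm x}(\bm N)$ is entire and symmetric. Its homogeneous parts of degree less than $d$ are polynomials in the first $d-1$ power sums of $\bm x$. For any event $A$, the entire function $s\mapsto\int_A(f_{s\bm v}-f_{s\bm v'})\,dQ$ therefore vanishes to order at least $d$ at zero. It is bounded by $2C^d/\sqrt M$ on $|s|\le4/d$. By the Schwarz lemma its modulus at $s=\beta$ is at most $(\beta d/4)^d$ times this bound. \eop

\begin{theorem}\label{lower}
In each of the four cases in (\ref{main}), with $d$ the argument of $\Phi$ given there, the minimax risk is at least $c\,\Phi(d)$. Together with Theorem \ref{upper} this proves (\ref{main}).
\end{theorem}
\prf First, suppose that $k\ge k_0$, $n\ge\sqrt k$ and $d\le c_0\log k$. Here $c_0$ is a small and $k_0$ a large universal constant. They are chosen so that $g^3e^{4\Lambda}\le\sqrt k/(4d)$ and $c_0\log k\ge2$. Put
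$$
\eta_0=(\sqrt{n_*}/k)^{1/d},\qquad\beta=c_1\min\{\eta_0/d,\ n/k\},
$$
with a small constant $c_1\le1$. Let $k'=k$ in case (i) and $k'=k-1$ in case (ii). Choose the integer $J$ so that $M=k'-Jg$ lies in $[n_*/(4d),\,n_*/(4d)+g)$. Then $Jg\ge k/2$.

Let $\la$ be the decreasing vector made of $M$ entries equal to $\Lambda$, of $J$ copies of $\beta\bm v$ and, in case (ii), of one more entry equal to $4n$. Define $\la'$ in the same way from $\bm v'$. The two vectors have the same sum $\bar n$, and $4n\le\bar n\le Cn$. Let $\bm p=\la/\bar n$ and $\bm p'=\la'/\bar n$.

The entries from $\beta\bm v$ and $\beta\bm v'$ are smaller than $\Lambda$, so they fill the last $Jg$ places. Together $\bm v$ and $\bm v'$ have $d-1$ jumps. Hence $\bm p$ and $\bm p'$ are constant on the regions of a common partition with at most $d+1$ regions in case (i), and at most $d+2$ in case (ii). Each of them separately has at most $\lceil(d+1)/2\rceil+1$ and $\lceil(d+1)/2\rceil+2$ distinct values, respectively. Regions can be subdivided if there are fewer than $m$. So for the values of $d$ belonging to $R^*$ both vectors lie in one $\mathcal F_{\bm w}$. For the values belonging to $R$ both lie in $\bigcup_{\bm w}\mathcal F_{\bm w}$.

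In each of the last $Jg$ places $|\sqrt{\lambda_i}-\sqrt{\lambda_i'}|\ge\sqrt\beta$. Therefore
\begin{equation}\label{sep}
H^2(\bm p,\bm p')\ge\frac{k\beta}{4\bar n}\ge c\min\Big\{1,\frac{k\eta_0}{nd}\Big\}.
\end{equation}

Second, we show that the two cannot be told apart. In the Poisson model replace the $J$ copies of $\bm v$ by $\bm v'$ one at a time. Lemma \ref{mask} applies at each step, since the remaining counts are independent of those involved and keep their law. The laws of the profile under $\la$ and $\la'$ thus differ in total variation by at most
$$
k(C\beta d)^d/\sqrt M\le(Cc_1)^d\,k\eta_0^d/\sqrt{n_*}=(Cc_1)^d\le1/4,
$$
if $c_1$ is small. The profile of $n$ observations can be obtained from the Poisson profile by subsampling, except on an event of probability $\Pb(\Poi(\bar n)<n)\le1/8$. So for samples of size $n$ the distance is at most $1/2$. If $\chi$ is uniformly distributed, the law of the sample given its profile does not depend on $\bm p$. By Le Cam's two-point argument every estimator has maximal risk at least $H^2(\bm p,\bm p')/16$, which is at least $c\Phi(d)$ by (\ref{sep}).

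Finally, we remove the restrictions. If $d>c_0\log k$, use the construction with $\lfloor c_0\log k\rfloor$ in place of $d$. It needs no more regions, and now $\eta_0\ge c$. So (\ref{sep}) gives $c\min\{1,k/(n\log k)\}\ge c\Phi(d)$. If $n<\sqrt k$, note that the minimax risk decreases in $n$ and that $\Phi(d)\ge c$ at $n=\lceil\sqrt k\rceil$. If $k<k_0$, then $\Phi(d)\le C/n$. The two-point argument then applies to the uniform distribution and its mixture with weight $cn^{-1/2}$ on the first cell. \eop

\section{Comparison of the estimators}\label{sec4}
We express (\ref{main}) in terms of sample sizes.

\begin{cor}
Fix a sufficiently small $\epsilon>0$ and let $k$ be large. Uniformly in $3\le m\le k$, the smallest sample sizes for which $R^*\le\epsilon$ and $R\le\epsilon$ are of the orders
$$
\frac{k^{1-1/(2m-3)}}{m\wedge\log k}\qquad\text{and}\qquad\frac{k^{1-1/(4m-7)}}{m\wedge\log k},
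$$
respectively, with constants depending only on $\epsilon$.
\end{cor}
\prf For $n\le k$, the quantity $\Phi(d)$ equals a given constant smaller than $1$ when $n^{1-1/(2d)}$ is a constant multiple of $k^{1-1/d}/(m\wedge\log k)$. Since $m^{1/(2d-1)}\asymp1$, the solution is of order $k^{1-1/(2d-1)}/(m\wedge\log k)$. This is $O(k/\log k)$, so it does lie in the range $n\le k$. Take $d=m-1$ and $d=2m-3$. \eop

Since $2H^2\le l_1\le2\sqrt2H$, the same orders hold for a fixed accuracy in the $l_1$ metric. The rearrangement estimator has at most $n$ positive entries. At the uniform distribution, which belongs to every $\mathcal F_{\bm w}$, its loss is therefore at least $1-\sqrt{n/k}$. The sample sizes compare as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $m=3$ & $m=4$ & $m=5$ & $m\ge\log k$\\ \hline
known flat regions & $k^{2/3}$ & $k^{4/5}$ & $k^{6/7}$ & $k/\log k$\\
unknown flat regions & $k^{4/5}$ & $k^{8/9}$ & $k^{12/13}$ & $k/\log k$\\
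rearrangement estimator & $k$ & $k$ & $k$ & $k$
\end{tabular}
\end{center}
For $n\le k$ and $2m-2\le k$, (\ref{main}) shows that $m$ unknown flat regions are as hard as $2m-2$ known ones, up to universal constants. Knowing the regions reduces the required sample size by an unbounded factor if and only if $m=o(\log k)$.

The advantage remains in the limit $n\to\infty$ considered in \cite{AP,JW}. In case (ii),
$$
nR^*\asymp\frac{k^{1-1/(2m-4)}}{m\wedge\log k},\qquad nR\asymp\frac{k^{1-1/(4m-10)}}{m\wedge\log k}.
$$
The corresponding limit is $(k-1)/8$ for the rearrangement estimator, and $(m-1)/8$ for the estimator of \cite{AP}, which is also given the order of the cells.

Our upper bound for known regions holds for every $\bm w$, while the lower bound concerns the least favourable $\bm w$, and particular vectors can be easier. We have not treated $m=2$, the range $k<n<1000k\log k$, or values of $m$ outside $[5,k^{1/3}]$ for large samples. We also leave open whether the rates can be attained in time polynomial in $m$.

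\end{document}
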